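# Extreme Risk Quantification under Input Uncertainty: The Exact Budget Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When input parameters are estimated from data, the risk in a simulation study can be measured by the Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) of the mean response. At tail probability $p$, standard nested simulation needs about $1/p$ scenarios before it sees the tail at all. We show that, for a black-box system with many Gaussian inputs, the necessary and sufficient number of simulation runs is $p^{-T/(n+T)+o(1)}$. Here $n$ is the input data size and $T$ is the number of input variates used by one run. We first construct estimators that attain this budget in every dimension, with no smoothness assumption on the response. We then solve the budget allocation problem over all sequential procedures: above the critical budget the shortest confidence interval has vanishing width, and below it we find the width exactly to first order. Finally, we show that the same exponent governs all regular parametric input models in the large-data limit.

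## 1. Introduction and Motivation

A stochastic simulation is driven by input models fitted to finite data, so its mean response is itself uncertain. This input uncertainty is commonly described by a belief distribution on the input parameter, obtained by resampling or Bayesian updating [Barton and Schruben 2001; Chick 2001; Xie et al. 2014]. Zhu, Liu and Zhou [2015] proposed to summarize the adverse scenarios by the VaR and CVaR of the mean response. They analyzed nested estimators and allocated the budget so as to shorten the resulting confidence interval (CI). They closed by naming an obstacle: for large-scale systems the task is one of rare-event simulation, at which nested estimators are inefficient.

For example, consider a power grid with thousands of uncertain load parameters, or a marketplace with separate arrival rates in each zone. The dangerous combination of parameters is not known in advance, and each run is expensive. Among far fewer than $1/p$ independent scenarios, typically none lies in a tail of probability $p$. Importance sampling and splitting [Au and Beck 2001] help when ordinary scenarios indicate where the tail is, but a black box need give no such indication.

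In this paper, we determine how many runs the problem requires. The answer depends on

$$\rho^2=\frac{T}{n+T},$$

the squared correlation between the input parameter and the average of the variates used in one run. There are three contributions.

1. We construct non-adaptive estimators of VaR and CVaR whose error vanishes with $p^{-\rho^2-o(1)}$ runs, uniformly in the dimension. They evaluate the mean response in more than $1/p$ scenarios, so there are far fewer runs than scenarios.

2. We prove that no sequential procedure has a smaller exponent. With a budget $\Gamma$ below the threshold and output standard deviation at most $\tau$, the shortest valid CI in high dimension has width asymptotic to
$$\frac{\tau}{\sqrt n}\Big(\sqrt{2T\log(1/p)}-\sqrt{2(n+T)\log\Gamma}\Big).\tag{1.1}$$
Procedures that only choose parameter values and observe independent outputs need a strictly larger exponent, at least $2T/(n+2T)$.

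3. For bounded responses, we transfer the threshold from Gaussian inputs to every regular parametric input model in the large-data limit.

Earlier analyses of nested simulation fix the risk level and let the error tend to zero. They cover uniform allocation [Gordy and Juneja 2010], screening and sequential allocation [Lan et al. 2010; Broadie et al. 2011], and multilevel methods [Giles and Haji-Ali 2019; Crépey et al. 2025; Xu and Wang 2026]. These methods spend at least one run on each scenario. The closest work is that of Feng and Song [2020], who share runs between scenarios through likelihood ratios. In our model the second moment of the ratio between two typical scenarios is exponential in the dimension. Metamodels also share runs, with guarantees that depend on dimension and smoothness [Wang et al. 2024]. We know of no earlier result with a budget exponent below one for arbitrary responses in arbitrary dimension.

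Several ingredients are borrowed. Our scenarios form a sparse superposition codebook [Joseph and Barron 2012], and averaging over them gives a product-form estimator [Kuntz et al. 2022]. Building a run from part of a scenario is related to the subsampling of Lam and Qian [2022]. Our analysis of the outer layer combines truncation, as in Chatterjee and Diaconis [2018], with the use of hypercontractivity to sample small sets, as in Klartag and Regev [2011]. The inner layer uses a form of Richardson extrapolation and an argument on separately analytic functions that goes back to Bernstein [1912].

Section 2 gives the model and the estimators, and Section 3 analyzes them. Section 4 treats budget allocation, Section 5 gives examples, and Section 6 concludes.

## 2. Extreme Risk Measures of Mean Response

### 2.1 Formulation

One run consumes independent variates $X_1,\dots,X_T\sim\mathcal N(\theta,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is known and nonsingular. With $n$ observations and a flat prior, the belief distribution of $\theta$ is $\mathcal N(\hat\theta,\Sigma/n)$. Put $\sigma^2=1-\rho^2$ and

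$$Z=\sqrt n\,\Sigma^{-1/2}(\theta-\hat\theta),\qquad Y=\sqrt{\tfrac{nT}{n+T}}\;\Sigma^{-1/2}(\bar X-\hat\theta).$$

Then $Z\sim\mathcal N(0,I_d)$ and $Y=\rho Z+\sigma G$. Throughout, $G$ denotes a fresh standard normal vector.

The residuals $X_i-\bar X$ are independent of $(Z,Y)$. We collect them, together with any other noise in the simulator, in a variable $\xi$. The response is then a measurable function $h(Y;\xi)$, and the mean response is

$$H(z)=\mathbb E\,h(\rho z+\sigma G;\xi).$$

With $p=1-\alpha$, its VaR and CVaR are

$$v_\alpha=\inf\{x:\Pr(H(Z)\le x)\ge\alpha\},\qquad c_\alpha=\frac1p\int_0^p v_{1-a}\,da.\tag{2.1}$$

A *run at* $y\in\mathbb R^d$ returns $h(y;\xi)$ with a fresh $\xi$. To make one, we generate the variates, translate them to have the prescribed average, and execute the simulator. The budget is the number of runs. We fix $\rho\in(0,1)$ and let $p\to0$.

### 2.2 Shared-Run Simulation of VaR and CVaR

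Fix $\eta\in(0,1/10]$, a rational $t<1$ with $\rho^2<t\le\rho^2+\eta$, and a positive integer $\ell$ such that $t\ell$ is an integer. Set

$$L=(1+\eta)\log\tfrac1p,\qquad J=\lfloor\eta^2L/\ell\rfloor,\qquad r=J\ell,$$

$$m=\lceil e^{(1+\eta)L/r}\rceil,\qquad B=\lceil e^{2\eta L}\rceil,\qquad M=\lceil e^{\eta J}\rceil .$$

**Scenarios.** Take $r$ slots, divided into $J$ groups of $\ell$. For each slot $i$, draw independent standard normal vectors $g_{i,1},\dots,g_{i,m}$. Each $x\in\{1,\dots,m\}^r$ defines a scenario

$$Z_x=r^{-1/2}\sum_{i=1}^r g_{i,x_i}\sim\mathcal N(0,I_d).$$

**Runs.** A *pattern* is a vector $\omega\in\mathbb R^r$ in which each group is either *whole* or *thinned*. On a whole group, $\omega_i=1$. On a thinned group, $\omega_i=1/t$ in $t\ell$ slots and $\omega_i=0$ in the others. A pattern is *admissible* if at most $2\eta J$ groups are whole.

For admissible $\omega$, let $\bar h(\omega,x)$ be the average of $M$ runs at the points

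$$\frac{\rho}{\sqrt r}\sum_{i=1}^r\omega_i\,g_{i,x_i}+\sqrt{1-\rho^2|\omega|^2/r}\;G,\tag{2.2}$$

with a fresh $G$ for each run. The square root is real because $|\omega|^2\le r/t$. Expression (2.2) involves $x$ only through its coordinates on the support of $\omega$. All scenarios that agree on that support share the same $M$ runs.

**Estimators.** Let $\pi_u$ be the law of the pattern that thins each group independently with probability $u$, choosing the retained slots uniformly. Let $\pi_u^\circ$ be $\pi_u$ conditioned on admissibility. Define

$$\widehat H_x=\sum_{j=1}^K\mu_j\sum_{\omega}\pi^\circ_{u_j}(\omega)\,\bar h(\omega,x).\tag{2.3}$$

The nodes $u_j\in[1-\eta,1]$ and the signed weights $\mu_j$ are deterministic and are specified in Appendix A. They extrapolate to $u=0$.

Repeat the whole construction $B$ times independently, which gives $N=Bm^r$ scenarios. From now on $x$ ranges over all of them. The estimators $\widetilde v_\alpha$ and $\widetilde c_\alpha$ are the VaR and CVaR of the empirical distribution of the $N$ values $\widehat H_x$.

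We have $m^r\le e^{(1+2\eta)L}$. There are at most $3^r$ patterns, and an admissible pattern has at most $(t+2\eta)r$ nonzero entries. Hence, for small $p$,

$$N\le e^{2L},\qquad \#\text{runs}\le BM\,3^r\,m^{(t+2\eta)r}\le e^{(\rho^2+8\eta)L}\le p^{-\rho^2-10\eta}.\tag{2.4}$$

**Remark 2.1.** Evaluating (2.3) for all scenarios takes $p^{-1-O(\eta)}$ arithmetic operations on stored outputs. The saving is in executions of the simulator.

## 3. Asymptotic Analysis of Shared-Run VaR and CVaR Estimators

Our only assumption concerns the size of the stochastic noise.

**Assumption 3.1 (Noise Assumption).** There are $\tau>0$ and $A\ge1$ such that, for every $z$, the noise $\mathcal E_z=h(\rho z+\sigma G;\xi)-H(z)$ satisfies

- (i) $\mathbb E\,\mathcal E_z^2\le\tau^2$;
- (ii) $(\mathbb E|\mathcal E_z|^q)^{1/q}\le A\tau q$ for all $q\ge2$.

Every response with values in $[0,1]$ satisfies this with $\tau=A=1$. The response may be discontinuous, and no density of $H(Z)$ is assumed.

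In this section, the positive constants $\kappa_0,\kappa$ and the meaning of "small $p$" depend only on $\rho$, $A$ and the design constants $\eta,t,\ell$. In particular, they do not depend on $d$ or $h$.

### 3.1 Consistency

The first result says that the shared runs recover the mean response in all scenarios at once.

**Theorem 3.2 (Consistency of the Inner Layer).** *Under Assumption 3.1, for small $p$,*

$$\Pr\Big(\max_x|\widehat H_x-H(Z_x)|>\tau e^{-\kappa_0L}\Big)\le e^{-L}.$$

*Proof.* See Appendix A.

Given $Z_x$, each point (2.2) has exactly the law of an ordinary inner replication. However, all these points are built from the same $r$ vectors. Their plain average can therefore be wrong with probability $e^{-O(r)}$, which is much larger than $p$, and such errors would swamp the true tail. Extrapolation to $u=0$, where the run depends on the $r$ vectors only through $Z_x$, removes them.

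The second result says that the scenarios, although strongly dependent, represent any fixed rare event in the right proportion. Let $\widehat P$ be their empirical distribution.

**Theorem 3.3 (Consistency of the Outer Layer).** *For small $p$ and every Borel set $S$ with $\Pr(Z\in S)\ge e^{-L}$,*

$$\mathbb E\left|\frac{\widehat P(S)}{\Pr(Z\in S)}-1\right|\le3e^{-\eta^2L/4}.$$

*Proof.* See Appendix B.

### 3.2 Confidence Intervals

Combining the two layers gives the main upper bound.

**Theorem 3.4 (Validity of CIs).** *Under Assumption 3.1, for small $p$ and every $d$, the procedure uses at most $p^{-\rho^2-10\eta}$ runs. With probability at least $1-p^\kappa$,*

$$|\widetilde v_{\alpha'}-v_{\alpha'}|\le\tau p^\kappa\quad\text{and}\quad|\widetilde c_{\alpha'}-c_{\alpha'}|\le\tau p^\kappa\qquad\text{for all }\alpha'\in[\tfrac12,1-p].$$

*Proof.* See Appendix C.

Thus $\widetilde v_{\alpha'}\pm\tau p^\kappa$ and $\widetilde c_{\alpha'}\pm\tau p^\kappa$ are simultaneous CIs. They require no estimate of a density or of a bias coefficient.

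## 4. Budget Allocation

We now minimize the CI width over all ways of spending the budget. A *procedure* makes at most $\Gamma$ runs, at points chosen sequentially and possibly at random, and then reports an interval.

Fix $\beta\in(0,1/2)$. Let $W(\alpha,\Gamma,d)$ be the infimum of the widths $w$ with the following property: some procedure always reports an interval of length at most $w$, and covers $v_\alpha$ with probability at least $1-\beta$ for every response satisfying Assumption 3.1 with the given $\tau$ and $A$. Everything in Sections 4 and 5 also holds with $c_\alpha$ in place of $v_\alpha$.

We consider the large-scale regime

$$p\to0,\qquad\frac{\log\Gamma}{\log(1/p)}\to\gamma\in(0,\infty),\qquad\frac d{\log(1/p)}\to\infty.\tag{4.1}$$

The condition on $d$ is used only for lower bounds.

**Theorem 4.1 (Optimal CI Width).** *Assume (4.1). If $\gamma\le\rho^2$, then*

$$W(\alpha,\Gamma,d)=\frac\tau\sigma\big(\rho-\sqrt\gamma+o(1)\big)\sqrt{2\log(1/p)}.$$

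*If $\gamma>\rho^2$, then $W(\alpha,\Gamma,d)=O(p^\kappa)$ for some $\kappa>0$.*

*Proof.* See Appendix D.

For $\gamma<\rho^2$ this is (1.1). The optimal width diverges below the exponent $T/(n+T)$ and vanishes above it.

The exponent has a simple interpretation. Moving the parameter by $\sqrt{2\log(1/p)}$ in some direction moves $Y$ by only $\rho\sqrt{2\log(1/p)}$. A deviation of $Y$ of that size has probability $p^{\rho^2+o(1)}$. Indeed, $\rho^2$ is the strong data-processing constant of the pair $(Z,Y)$ in the sense of Ahlswede and Gács [1976].

The shared-run design chooses the input variates themselves, and this turns out to be necessary. Call a procedure *parameter-driven* if it chooses $z$ sequentially and sees only $h(\rho z+\sigma G;\xi)$, with $G$ fresh and unobserved. This class contains nested and multilevel simulation, metamodeling, and importance sampling or splitting in $\theta$, whenever they use only the outputs of independent replications.

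Let $W_{01}$ be the optimal width over all responses with values in $[0,1]$, such as the fraction of lost orders. Let $W_{01}^{\rm par}$ be the same quantity for parameter-driven procedures.

**Theorem 4.2 (Bounded Responses).** *Assume (4.1).*

- *(i) $W_{01}\to1$ if $\gamma<\rho^2$, and $W_{01}\to0$ if $\gamma>\rho^2$.*
- *(ii) $\liminf W^{\rm par}_{01}\ge1/4$ if $\gamma<2\rho^2/(1+\rho^2)=2T/(n+2T)$.*

*Proof.* See Appendix D.

Below the threshold, no procedure improves asymptotically on the trivial interval $[0,1]$. Between the two exponents, shared runs succeed and every parameter-driven procedure fails.

## 5. Examples

### 5.1 Regular Parametric Input Models

Let $\{P_\theta\}$ be a dominated family on a Euclidean space, indexed by an open subset of $\mathbb R^d$. Suppose it is differentiable in quadratic mean at $\theta_c$, with nonsingular Fisher information $\mathcal I$. Suppose the belief distributions $\Pi_n$ satisfy

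$$\big\|\Pi_n-\mathcal N(\hat\theta_n,(n\mathcal I)^{-1})\big\|_{TV}\to0,\qquad\sqrt n(\hat\theta_n-\theta_c)=O(1).\tag{5.1}$$

For posteriors, the Bernstein–von Mises theorem gives (5.1) in probability under its usual conditions.

A response is now any $[0,1]$-valued function of $T_n$ input variates and internal noise. A procedure chooses the variates of each run. Let $W_{01}^{(n)}$ be the optimal width in this model.

**Theorem 5.1 (Universality).** *Suppose (5.1) holds and $T_n/(n+T_n)\to\rho^2\in(0,1)$. Then, for fixed $\alpha$, $\Gamma$ and $d$,*

$$\lim_{n\to\infty}W_{01}^{(n)}(\alpha,\Gamma,d)=W_{01}(\alpha,\Gamma,d).$$

*Proof.* See Appendix E.

Hence Theorem 4.2(i) describes all such models, with $n\to\infty$ taken first. One example is a many-zone version of the sharing economy model of Zhu et al. [2015], with exponential interarrival times and Gamma posteriors. If each stream has three times as many observations as one run uses, the critical budget is $p^{-1/4}$.

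### 5.2 Portfolio Model

Let the risk factors follow a standard Brownian motion $\mathbf B$ in any dimension, and let $t_0$ be the risk horizon. Suppose the loss depends only on the factor values at dates from $t_1>t_0$ onward. Taking $Z=\mathbf B_{t_0}/\sqrt{t_0}$ and $Y=\mathbf B_{t_1}/\sqrt{t_1}$ gives our model with $\rho^2=t_0/t_1$. Under Assumption 3.1, $p^{-t_0/t_1-o(1)}$ payoff evaluations therefore suffice for VaR and CVaR, whatever the number of factors.

## 6. Conclusion

For large black-box systems, quantifying input risk at tail probability $p$ takes $p^{-T/(n+T)+o(1)}$ runs. More input data thus lowers the exponent of the simulation cost, in addition to concentrating the belief distribution. The exponent is attained without adaptivity, and below it the optimal CI width is given by (1.1).

These results are asymptotic. The constants in the proofs are large, and we make no claim about performance at conventional risk levels. Nonparametric belief distributions remain open, as does the exact exponent for parameter-driven procedures.

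## APPENDIX

In Appendices A–C and the Online Appendix we scale to $\tau=1$ and take $L$ large. The letter $C$ denotes constants depending only on $\rho,A,\eta,t,\ell$. Norms of functions are taken under $\mathcal N(0,I_d)$.

If $f=\sum_kf_k$ is the expansion of $f$ by Hermite degree, put $P_\zeta f=\sum_k\zeta^kf_k$. For $\zeta\in[0,1]$ we have $P_\zeta f(y)=\mathbb Ef(\zeta y+\sqrt{1-\zeta^2}\,G)$. We use three published inequalities, each valid in every dimension.

- **(H1)** [Nelson 1973]. For $\zeta\in[0,1]$, $\|P_\zeta f\|_{1+\eta}\le\|f\|_{1+\zeta^2\eta}$.
- **(H2)** [Weissler 1979; Epperson 1989]. Let $\lambda\ge2$ and $\zeta\in\mathbb C$. Then $\|P_\zeta f\|_\lambda\le\|f\|_\lambda$ if $(\lambda-2)|\operatorname{Im}\zeta|\le\sqrt{\lambda-1}\,(1-|\zeta|^2)$. In particular, this holds if $\sqrt\lambda\,|\operatorname{Im}\zeta|\le1-|\zeta|^2$.
- **(H3)** [Chen et al. 2015, Theorem 1(i)]. Let $X_1,\dots,X_q$ be jointly Gaussian standard normal vectors whose joint covariance is at most $\lambda I_{qd}$. Then $\mathbb E\prod_i|\varphi(X_i)|\le\|\varphi\|_\lambda^q$.

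### A. Proof of Theorem 3.2

Fix a scenario $x$ and condition on $Z_x=z$. Let $D$ be the matrix with columns $g_{i,x_i}$. To each pattern associate

$$w=\sqrt{\tfrac t{(1-t)r}}\;(\omega-\mathbf 1).$$

On a whole group, $w$ vanishes. On a thinned group, its entries sum to zero, it has norm $J^{-1/2}$, and it has mean zero over the choice of retained slots. Thus $w\perp\mathbf 1$ and $|w|\le1$. The vectors $Dw$ are therefore independent of $Z_x$, and they are jointly Gaussian with covariances $\langle w,w'\rangle I_d$.

Put $b^2=\rho^2(1-t)/(\sigma^2t)$. Since $t>\rho^2$, we have $b<1$. The point (2.2) equals

$$\rho z+\sigma\Big(b\,Dw+\sqrt{1-b^2|w|^2}\;G\Big),\tag{A.1}$$

which has law $\mathcal N(\rho z,\sigma^2I_d)$.

Let $f(y)=\mathbb E_\xi h(\rho z+\sigma y;\xi)-H(z)$. Then $f$ has mean zero, and $\|f\|_q\le Aq$ for $q\ge2$. Let $X_w=Dw+\sqrt{1-|w|^2}\,G$, a standard normal vector. By (A.1),

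$$\mathbb E[\bar h(\omega,x)\mid D]=H(z)+U(w),\qquad U(w):=\mathbb E[P_bf(X_w)\mid D].$$

Define the random function

$$F(u,s)=\sum_{k\ge1}(sb)^k\;\mathbb E_{w\sim\pi_u}\,\mathbb E[f_k(X_w)\mid D].\tag{A.2}$$

There are finitely many patterns, and $\|f_k\|_2\le1$. So the series converges almost surely for all $u\in[0,1]$ and all complex $s$ with $|s|<1/b$. Moreover,

$$F(u,1)=\mathbb E_{w\sim\pi_u}U(w),\qquad F(0,1)=0.$$

The function $\mathbb E[f_k(X_w)\mid D]=|w|^kf_k(Dw/|w|)$ is a homogeneous polynomial of degree $k$ in $w$. This is because the monomials of $f_k$ have degrees $k,k-2,\dots$. A monomial in $w$ that involves $k'$ groups has $\pi_u$-expectation proportional to $u^{k'}$. Hence the coefficient of $s^k$ in (A.2) is a polynomial in $u$ of degree at most $k$.

Let $\Omega_\delta\subset\mathbb C$ be the open $\delta$-neighborhood of $[0,1]$. The next two lemmas are proved in the Online Appendix.

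**Lemma A.1.** *There is a constant $R$, with $1+1/(2R)<1/b$, such that with probability at least $1-CL^2e^{-4L}$ we have $|F|\le2R$ on $[0,1]\times\Omega_{1/(4R)}$.*

**Lemma A.2.** *Given $\delta,\eta\in(0,1)$, there are $C_0>1$ and $\vartheta\in(0,1)$ with the following property. For every large $K$, there are nodes $u_1,\dots,u_K\in[1-\eta,1]$ and real weights with $\sum_j\mu_j=1$ and $\sum_j|\mu_j|\le C_0^K$ such that*

$$\Big|\sum_j\mu_jF(u_j,1)-F(0,1)\Big|\le C_0\vartheta^K\sup|F|.$$

*This holds for every bounded $F$ on $[0,1]\times\Omega_\delta$ that is holomorphic in $s$ and whose $k$th Taylor coefficient at $s=0$ is, for each $k$, a polynomial in $u$ of degree at most $k$.*

In (2.3), we use the nodes and weights of Lemma A.2 with

$$\delta=\frac1{4R},\qquad K=\Big\lfloor\frac{\eta J}{6\log C_0}\Big\rfloor.$$

Then $\sum_j|\mu_j|\le e^{\eta J/6}$. Let $\epsilon_\omega=\bar h(\omega,x)-H(z)-U(w)$. The error decomposes as

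$$\widehat H_x-H(z)=\sum_j\mu_jF(u_j,1)+\sum_j\mu_j\sum_\omega(\pi^\circ_{u_j}-\pi_{u_j})(\omega)\,U(w)+\sum_j\mu_j\sum_\omega\pi_{u_j}^\circ(\omega)\,\epsilon_\omega .$$

By the two lemmas, the first term has absolute value at most $2RC_0\vartheta^K$, except with probability $CL^2e^{-4L}$.

For the second term, the number of whole groups is binomial with mean at most $\eta J$. Chernoff's bound gives $\sum_\omega|\pi^\circ_{u_j}-\pi_{u_j}|(\omega)\le2e^{-\eta J/3}$. Also $\|U(w)\|_L\le AL$.

For the third term, the $M$ runs in $\bar h(\omega,x)$ are i.i.d. given $D$. The Marcinkiewicz–Zygmund inequality, (A.1) and Assumption 3.1 give $\|\epsilon_\omega\|_L\le CL^{3/2}M^{-1/2}$.

The last two terms together thus have $L$-th moment norm at most $CL^{3/2}e^{-\eta J/6}$. By Markov's inequality, they exceed $e^4$ times this bound with probability at most $e^{-4L}$.

Both $J$ and $K$ are at least positive constant multiples of $L$. Hence, for some $\kappa_0>0$ and uniformly in $z$,

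$$\Pr\big(|\widehat H_x-H(z)|>e^{-\kappa_0L}\big)\le e^{-3L}.$$

Integrate over $z$ and take a union bound over the $N\le e^{2L}$ scenarios. ∎

### B. Proof of Theorem 3.3

Let $\phi=\mathbf 1_S/\Pr(Z\in S)$, and consider one of the $B$ repetitions. For $\mathcal A\subset\{1,\dots,r\}$, put

$$\phi_{x,\mathcal A}=\mathbb E\big[\phi(Z_x)\mid g_{i,x_i},\ i\in\mathcal A\big],\qquad y_{\mathcal A}=\exp\big((1+\eta)|\mathcal A|L/r+\eta L\big).$$

The variable $\phi_{x,\mathcal A}$ has the law of $P_\zeta\phi(Z)$ with $\zeta^2=|\mathcal A|/r$. By (H1),

$$\|\phi_{x,\mathcal A}\|_{1+\eta}\le\|\phi\|_{1+\zeta^2\eta}\le e^{\zeta^2\eta L}.$$

Therefore

$$\mathbb E\big[\phi(Z_x)\mathbf 1\{\phi_{x,\mathcal A}>y_{\mathcal A}\}\big]\le y_{\mathcal A}^{-\eta}\,\mathbb E\phi_{x,\mathcal A}^{1+\eta}\le e^{-\eta^2L}.$$

Let $\tilde\phi_x=\phi(Z_x)\prod_{\mathcal A}\mathbf 1\{\phi_{x,\mathcal A}\le y_{\mathcal A}\}$. Then $\mathbb E|\phi(Z_x)-\tilde\phi_x|\le2^re^{-\eta^2L}$.

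Suppose that $x$ and $x'$ agree exactly on $\mathcal A$. Conditioning on the vectors that make up $Z_x$ gives

$$\mathbb E[\tilde\phi_x\tilde\phi_{x'}]\le\mathbb E[\tilde\phi_x\,\phi(Z_{x'})]=\mathbb E[\tilde\phi_x\,\phi_{x,\mathcal A}]\le y_{\mathcal A}.$$

Such pairs form a fraction at most $m^{-|\mathcal A|}$ of all pairs. So the average of $\tilde\phi_x$ over one repetition has variance at most $\sum_{\mathcal A}m^{-|\mathcal A|}y_{\mathcal A}\le2^re^{\eta L}$.

After averaging over the $B$ repetitions, the expectation in the theorem is at most

$$2\cdot2^re^{-\eta^2L}+\big(2^re^{\eta L}/B\big)^{1/2}\le3e^{-\eta^2L/4}.$$

The last step uses $r\le\eta^2L$ and $B\ge e^{2\eta L}$. ∎

### C. Proof of Theorem 3.4

The budget bound is (2.4). We need one more lemma, also proved in the Online Appendix. Let $\Phi$ be the standard normal c.d.f.

**Lemma C.1.** *Under Assumption 3.1, for $0<\alpha_1<\alpha_2<1$,*

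$$0\le v_{\alpha_2}-v_{\alpha_1}\le\frac{\tau\rho}\sigma\big(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)\big).$$

Write $Q(a)=v_{1-a}$. The normal hazard rate is bounded below to the right of the lower quartile, so

$$|Q(a)-Q(a')|\le C\,|\log(a/a')|\qquad\text{for }a,a'\in(0,3/4].\tag{C.1}$$

Let $\bar Q(a)$ be the $(1-a)$-quantile of the $N$ exact values $H(Z_x)$. Put $\varepsilon=e^{-\eta^2L/16}$, and consider the grid of numbers $a_i=e^{-L+i\varepsilon}\le3/4$ with $i\ge0$. The Gaussian measure has no atoms, so there are sets $S_i$ of probability $a_i$ with

$$\{H>Q(a_i)\}\subset S_i\subset\{H\ge Q(a_i)\}.$$

By Theorem 3.3, Markov's inequality and a union bound,

$$e^{-\varepsilon}a_i<\widehat P(S_i)<e^\varepsilon a_i\quad\text{for all }i,$$

except with probability $CLe^{-\eta^2L/8}$. Also $\max_xH(Z_x)\le Q(e^{-3L})$, except with probability $Ne^{-3L}\le e^{-L}$. Assume that both events hold.

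For $a\in[2e^{-L},1/2]$, choose grid points $a_-\in[ae^{-2\varepsilon},ae^{-\varepsilon}]$ and $a_+\in[ae^\varepsilon,ae^{2\varepsilon}]$. Then

$$\widehat P\big(H>Q(a_-)\big)<a<\widehat P\big(H\ge Q(a_+)\big).$$

Hence $Q(a_+)\le\bar Q(a)\le Q(a_-)$, and (C.1) gives $|\bar Q(a)-Q(a)|\le C\varepsilon$.

For $a<2e^{-L}$, monotonicity gives $Q(3e^{-L})\le\bar Q(a)\le Q(e^{-3L})$. By (C.1), $|\bar Q(a)-Q(a)|\le C\log(1/a)$. The integral of this bound over $(0,2e^{-L})$ is at most $CLe^{-L}=CLp^{1+\eta}$.

By (2.1), the VaR and CVaR of the exact values therefore have error at most $C\varepsilon+CLp^\eta$ at every level in $[1/2,1-p]$. Replacing $H(Z_x)$ by $\widehat H_x$ changes each empirical quantile by at most $\max_x|\widehat H_x-H(Z_x)|$. Theorem 3.2 completes the proof, for a small enough $\kappa$. ∎

### D. Proofs of Theorems 4.1 and 4.2

Write $L_0=\log(1/p)$.

**Upper bounds.** If $\gamma>\rho^2$, apply Theorem 3.4 with $\rho^2+10\eta<\gamma$. This proves the last assertion of Theorem 4.1 and the second assertion of Theorem 4.2(i).

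If $\gamma\le\rho^2$, apply Theorem 3.4 at the tail probability $p'=p^{\gamma/(\rho^2+11\eta)}$. This is within budget for small $p$, and it estimates $v_{1-p'}$ with error $o(1)$. By Lemma C.1,

$$0\le v_\alpha-v_{1-p'}\le c_\alpha-v_{1-p'}\le\frac{\tau\rho}\sigma\Big(\frac1p\int_0^p\Phi^{-1}(1-a)\,da-\Phi^{-1}(1-p')\Big).$$

The last bracket equals $\big(1-\sqrt{\gamma/(\rho^2+11\eta)}+o(1)\big)\sqrt{2L_0}$. Letting $\eta\downarrow0$ gives the upper bound in Theorem 4.1. For $\gamma=\rho^2$, nothing more is needed.

**A family of hard responses.** The lower bounds use the two-point argument. Suppose that a procedure's transcripts under two responses are within $o(1)$ in total variation. Then a valid interval contains both risk values with probability at least $1-2\beta-o(1)>0$. Its allowed width is therefore at least their difference.

Fix $\gamma'\in(0,\rho^2)$ and $\varepsilon\in(0,1)$. For a unit vector $\nu$, define the 1-Lipschitz function

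$$\Psi_\nu(y)=\min\Big\{\big(\langle\nu,y\rangle-\sqrt{2\gamma'L_0}\big)^+,\ \big((1+\varepsilon)\sqrt d-|y|\big)^+\Big\},$$

and put $S_\nu=\{\Psi_\nu>0\}$. Consider the set of parameters

$$\mathcal Z_\nu=\big\{z:\ \langle\nu,z\rangle\ge\Phi^{-1}(1-2p),\ \ |z|\le(1+\varepsilon/4)\sqrt d\big\}.$$

By Gaussian concentration and (4.1), it has probability at least $2p-e^{-\varepsilon^2d/32}>p$.

For $z\in\mathcal Z_\nu$ and $Y=\rho z+\sigma G$, we have $\mathbb E|Y|\le(1+\varepsilon/4)\sqrt d$. So with probability $1-o(1)$, uniformly in $z$, both $|Y|\le(1+\varepsilon/2)\sqrt d$ and $\langle\nu,G\rangle\ge-L_0^{1/4}$. On this event, since $d/L_0\to\infty$,

$$\Psi_\nu(Y)\ge\big(\rho-\sqrt{\gamma'}-o(1)\big)\sqrt{2L_0}.\tag{D.1}$$

Because $\Pr(Z\in\mathcal Z_\nu)>p$, every response satisfies

$$c_\alpha\ge v_\alpha\ge\inf_{\mathcal Z_\nu}H.\tag{D.2}$$

**Lower bounds for arbitrary procedures.** Let $\gamma<\gamma'<\rho^2$, and choose $\varepsilon$ with $\gamma'/(1+\varepsilon)^2>\gamma$. For $\nu$ uniform on the sphere and $x>0$, the spherical cap bound states that

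$$\Pr(\langle\nu,y\rangle\ge x)\le e^{-dx^2/(2|y|^2)}.\tag{D.3}$$

Hence each fixed $y$ lies in $S_\nu$ with probability at most $p^{\gamma'/(1+\varepsilon)^2}=o(1/\Gamma)$.

Run the procedure on the zero response. For some $\nu$, the probability that any run falls in $S_\nu$ is $o(1)$. For this $\nu$, any response that vanishes outside $S_\nu$ produces a transcript within $o(1)$ of that of the zero response.

For Theorem 4.1, take $h=(\tau/\sigma)\Psi_\nu$. The map $G\mapsto h(\rho z+\sigma G)$ is $\tau$-Lipschitz. The Gaussian Poincaré inequality gives Assumption 3.1(i). The inequality of Pisier [1986] bounds the centered $q$-norm by $\frac\pi2\tau\sqrt{q-1}\le\tau q$, which gives Assumption 3.1(ii). By (D.1) and (D.2),

$$v_\alpha\ge\frac\tau\sigma\big(\rho-\sqrt{\gamma'}-o(1)\big)\sqrt{2L_0}.$$

Letting $\gamma'\downarrow\gamma$ completes the proof of Theorem 4.1.

For Theorem 4.2(i), take $h=\mathbf 1_{S_\nu}$. Then $v_\alpha\ge1-o(1)$, while the interval $[0,1]$ is always valid.

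**Lower bound for parameter-driven procedures.** Choose $\gamma'<\rho^2$ and $\varepsilon$ with $2\gamma'/(1+\rho^2+7\varepsilon)>\gamma$. Compare two Bernoulli responses, with success probabilities $\frac12$ and $\frac12+\frac14\mathbf 1_{S_\nu}(y)$. By (D.1) and (D.2), their risk values differ by at least $\frac14-o(1)$.

Let $q_\nu(z)=\Pr(\rho z+\sigma G\in S_\nu)$. At parameter $z$, the Kullback–Leibler divergence of the first output law from the second is

$$-\tfrac12\log\big(1-q_\nu(z)^2/4\big)\le q_\nu(z)^2.$$

Let $Y,Y'$ be independent with law $\mathcal N(\rho z,\sigma^2I_d)$. Except with probability $e^{-\varepsilon^2d/4}$, we have $|Y-Y'|^2\ge2\sigma^2(1-\varepsilon)d$. If in addition both points lie in $S_\nu$, then

$$|Y+Y'|^2\le2(1+\rho^2+7\varepsilon)d,\qquad\langle\nu,Y+Y'\rangle>2\sqrt{2\gamma'L_0}.$$

The first of these follows from the parallelogram law. Applying (D.3) to $Y+Y'$ gives, uniformly in $z$,

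$$\mathbb E_\nu\,q_\nu(z)^2\le e^{-\varepsilon^2d/4}+p^{2\gamma'/(1+\rho^2+7\varepsilon)}=o(1/\Gamma).$$

Under the first response, the chosen parameters do not depend on $\nu$. By the chain rule, the divergence between the transcripts, averaged over $\nu$, is $o(1)$. Pinsker's inequality and the two-point argument prove Theorem 4.2(ii). ∎

### E. Proof of Theorem 5.1

Differentiability in quadratic mean implies local asymptotic normality. So the experiments $\big(P^{T_n}_{\theta_c+\mathcal I^{-1/2}u/\sqrt{T_n}}\big)_u$ converge to $(\mathcal N(u,I_d))_u$ in Le Cam's distance on every finite set of $u$ [Le Cam 1986]. That is, each experiment can be obtained from the other by a Markov kernel, with vanishing error in total variation.

Differentiability in quadratic mean also shows that the laws at $u$ and $u'$ are within $O(|u-u'|)+o(1)$ in total variation, uniformly on bounded sets. Using finite nets, the convergence extends to bounded sets of $u$.

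Put $\theta_n(z)=\hat\theta_n+(n\mathcal I)^{-1/2}z$. Its local parameter is $\sqrt{T_n/n}\,z$ plus a bounded shift, and $\sigma\sqrt{T_n/n}\to\rho$. A diagonal argument gives $\delta_n\to0$ and kernels in both directions between $P^{T_n}_{\theta_n(z)}$ and $\mathcal N(\rho z,\sigma^2I_d)$, with errors at most $\delta_n$ whenever $|z|\le1/\delta_n$.

Take a $[0,1]$-valued response in either model and compose it with the appropriate kernel. This gives a response in the other model, and one run of the new response costs one run of the original.

By (5.1), we can couple $\theta\sim\Pi_n$ with $Z$ so that $\theta=\theta_n(Z)$ with probability $1-o(1)$. Under this coupling the two mean responses differ by $o(1)$ with probability $1-o(1)$, uniformly over responses. Their CVaRs differ by $o(1)$ because they are bounded. Their VaRs differ by $o(1)$ because the quantile functions in the Gaussian model are equicontinuous at $\alpha$, by Lemma C.1.

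A valid CI in either model thus yields a valid CI in the other after widening by $o(1)$. ∎

## ONLINE APPENDIX

**Proof of Lemma A.1.** For $0\le j\le J$, define $F_j(s)$ as in (A.2), but with the pattern uniform among those having exactly $j$ thinned groups. Each $F(u,\cdot)$ is a convex combination of the $F_j$, so it suffices to bound these. Fix $j$, $s\in[0,1]$ and $k\ge0$. Then

$$\frac{F_j^{(k)}(s)}{k!}=\mathbb E_w\,\mathbb E[\varphi(X_w)\mid D],\qquad\varphi:=\frac1{k!}\,\partial_s^kP_{sb}f.$$

*Step 1: norms of $\varphi$.* Let $\varepsilon_0=(1-b)/2$ and $\lambda\ge2$. If $|s'-s|\le\varepsilon_0/\sqrt\lambda$, then $\zeta=s'b$ satisfies $|\zeta|\le1-\varepsilon_0$ and $\sqrt\lambda\,|\operatorname{Im}\zeta|\le\varepsilon_0$. So (H2) applies on this disc, and Cauchy's formula gives

$$\|\varphi\|_\lambda\le(\sqrt\lambda/\varepsilon_0)^kA\lambda\le(C\lambda)^{k+1}.$$

*Step 2: moments of the Taylor coefficients.* Put

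$$q=2\lceil L/(k+1)\rceil,\qquad\bar q=q(k+1)\ge2\max\{L,k+1\}.$$

Let $V$ be the $q\times r$ matrix whose rows $w_1,\dots,w_q$ are independent copies of $w$. Form $X_{w_1},\dots,X_{w_q}$ using the same $D$ and independent copies of $G$. Given $V$, their joint covariance is

$$\big(VV^\top+\operatorname{diag}(1-|w_i|^2)\big)\otimes I_d\le(2+\|V\|^2)\,I_{qd}.$$

Write the $q$th power of a conditional expectation as an expectation over $q$ conditionally independent copies. Then (H3) and Step 1 give

$$\mathbb E\Big|\frac{F_j^{(k)}(s)}{k!}\Big|^q\le\mathbb E\prod_{i=1}^q|\varphi(X_{w_i})|\le\mathbb E\big(C(2+\|V\|^2)\big)^{\bar q}.\tag{O.1}$$

We claim that the right side is at most $C_1^{\bar q}$ for a constant $C_1$. If $k+1>L$, then $q=2$ and $\|V\|^2\le2$, so the claim holds.

Suppose instead that $k+1\le L$, so that $q\le\bar q\le4L$. Condition on which groups are thinned in each row. The blocks of $V$ are then independent, centered, and of norm at most $J^{-1/2}$. For unit vectors $\mathbf a$ and $\mathbf c$, Hoeffding's inequality gives

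$$\Pr(\mathbf a^\top V\mathbf c>y)\le e^{-Jy^2/2}.$$

Taking $1/4$-nets of the two unit spheres, we obtain

$$\Pr(\|V\|^2>y)\le9^{q+r}e^{-Jy/8}.$$

Hence $(\mathbb E\|V\|^{2\bar q})^{1/\bar q}\le C(q+r+\bar q)/J\le C$, which proves the claim.

*Step 3: summation.* Choose an integer $R\ge e^2C_1$ with $1+1/(2R)<1/b$. By (O.1) and Markov's inequality,

$$\Pr\big(|F_j^{(k)}(s)|/k!>R^{k+1}\big)\le e^{-2\bar q}\le e^{-4\max\{L,\,k+1\}}.$$

Sum over $k\ge0$, $0\le j\le J$ and $s\in\{0,\frac1{4R},\frac2{4R},\dots,1\}$. The total is at most $CL^2e^{-4L}$. Outside these events, Taylor expansion gives $|F_j|\le2R$ on the disc of radius $1/(2R)$ around each grid point. These discs cover $\Omega_{1/(4R)}$. ∎

**Proof of Lemma A.2.** We may assume $\sup|F|\le1$.

*Step 1: analyticity in $u$.* Let $\psi$ map the unit disc conformally onto $\Omega_\delta$, with $\psi(0)=0$ and $\psi(\zeta_0)=1$ for some $\zeta_0\in(0,1)$. Write

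$$F(u,\psi(\zeta))=\sum_kd_k(u)\,\zeta^k.$$

Cauchy's estimate gives $|d_k|\le1$ on $[0,1]$. Since $\psi(0)=0$, the coefficient $d_k$ is a linear combination of the Taylor coefficients of $F(u,\cdot)$ of order at most $k$. So it is a polynomial of degree at most $k$.

Let $E$ be the interior of the Bernstein ellipse with foci $0,1$ and parameter $\zeta_0^{-1/2}$. Bernstein's inequality gives $|d_k|\le\zeta_0^{-k/2}$ on $E$. Therefore $F(u,1)=\sum_kd_k(u)\zeta_0^k$ extends holomorphically to $E$, where it is bounded by $1/(1-\sqrt{\zeta_0})$.

*Step 2: extrapolation.* Let $\chi$ map $E$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ is real and increasing on $[0,1]$. Put $\vartheta=\chi(1)$ and $\Delta=\chi(1)-\chi(1-\eta)$. Let $\zeta_1<\dots<\zeta_K$ be equally spaced from $\chi(1-\eta)$ to $\vartheta$, and set

$$u_j=\chi^{-1}(\zeta_j),\qquad\mathcal B(\zeta)=\prod_{j=1}^K\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad\tilde\mu_j=-\frac{\mathcal B(0)}{\zeta_j\,\mathcal B'(\zeta_j)}.$$

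Let $g$ be bounded and holomorphic in the disc. Apply the residue theorem to $g(\zeta)/(\zeta\mathcal B(\zeta))$ on circles approaching the unit circle, where $|\mathcal B|=1$. This gives

$$\Big|g(0)-\sum_j\tilde\mu_jg(\zeta_j)\Big|\le|\mathcal B(0)|\sup|g|\le\vartheta^K\sup|g|.\tag{O.2}$$

Also $|\tilde\mu_j|\le\prod_{i\ne j}|\zeta_i-\zeta_j|^{-1}$, so

$$\sum_j|\tilde\mu_j|\le\Big(\frac{K-1}\Delta\Big)^{K-1}\frac{2^{K-1}}{(K-1)!}\le\Big(\frac{2e}\Delta\Big)^{K-1}.$$

Taking $g=1$ in (O.2) shows that $\sum_j\tilde\mu_j\ge1/2$ for large $K$. Put $\mu_j=\tilde\mu_j/\sum_i\tilde\mu_i$. Applying (O.2) to $g(\zeta)=F(\chi^{-1}(\zeta),1)-F(0,1)$ proves the lemma. ∎

**Proof of Lemma C.1.** Differentiating the Gaussian density gives

$$\nabla H(z)=\frac\rho\sigma\,\mathbb E[G\,\mathcal E_z].$$

By the Cauchy–Schwarz inequality in each direction, $H$ is Lipschitz with constant $\tau\rho/\sigma$.

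The set $\{H\le v_{\alpha_1}\}$ has probability at least $\alpha_1$. By the Gaussian isoperimetric inequality, its closed neighborhood of radius $\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)$ has probability at least $\alpha_2$. On that neighborhood, $H$ exceeds $v_{\alpha_1}$ by at most $\tau\rho/\sigma$ times the radius. ∎
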